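# How Much Must Be Hidden? A Masking Threshold for Automatizability in PAC-Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba [11] showed that if factoring is sufficiently hard, then bounded-depth Frege cannot be automatized in PAC-Semantics, even when the examples come from an affine distribution and each entry is hidden independently with constant probability $\eta$. We ask how small $\eta$ can be before this hardness disappears. Under the same assumption, the answer for depth $d$ and size $N$ is $(\log N)^{-\Theta(d)}$.

The main result is unconditional. When $\eta\le (C\log N)^{-2d}$, the validity of *every* depth-$d$ query under an unknown affine distribution can be estimated from $O(\log^3N)$ masked examples in time $2^{O(\log^3N)}$. No proof of the query is needed, and the hidden parity constraints may have any length. For general distributions this is impossible, even at depth three and polynomially small $\eta$. The main tool is a switching lemma for affine spaces that remains true when only some of the constraints are known. We also show that Juba's parity encoding tolerates the smallest hiding rate, up to a constant factor, of any affine encoding decodable in depth $d$.

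## 1 Introduction

When examples are complete, answering a query requires no reasoning: one evaluates the query on each example and counts. Khardon and Roth [14] showed how much can be done in this way without theorem-proving, but their extension to incomplete examples [15] covered only restricted queries. The approach of Juba [10] handles incomplete examples more generally, at the price of requiring that the query have a short proof in a tractable system.

Which systems are tractable has been studied most closely for *affine distributions*, which are uniform over the solutions to an unknown system of parity constraints, with each entry hidden independently with probability $\eta$. In this model resolution is automatizable in quasipolynomial time [12]. By contrast, if factoring requires time $2^{m^{\Omega(1)}}$, then no bound of the form $2^{\log^cN}$ suffices for Frege systems of all constant depths [11]. That result adapts the work of Bonet et al. [4, 5] by replacing each secret bit with a parity of new variables, which masked examples do not reveal.

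Both results treat $\eta$ as a constant. At $\eta=0$, however, the problem is trivial. We ask where the transition occurs: *how much must be hidden before provability matters?* One might expect the easy regime to be negligible. At any inverse-polylogarithmic rate, an example on $n$ variables is still missing $n/\mathrm{polylog}(n)$ entries. For general distributions, we will see that even a polynomially small rate can conceal the validity of a depth-three query.

In this work, we show that for affine distributions the transition is at an inverse-polylogarithmic rate determined by the depth. If $\eta\le(C\log N)^{-2d}$, then the validity of any depth-$d$ query of size $N$ can be estimated in time $2^{O(\log^3N)}$ (Theorem 12). The exponent 3 does not depend on $d$, which is exactly what [11] rules out for constant $\eta$. Every sound proof system is therefore PAC-automatizable in this time on such queries. On the other hand, the hardness extends down to $\eta=(\log N)^{-d+O(1)}$ (Theorem 14). For the statistical question of whether an affine encoding decodable in depth $d$ can hide a bit at all, we locate the threshold at $\Theta((\log N)^{-(d-1)})$ (Theorem 7).

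Earlier algorithms for masked examples tolerate constant $\eta$, but handle much simpler queries. Population recovery [17] estimates the probability of a single conjunction under any distribution. The algorithms of [12] either require a resolution proof or test whether a CNF is almost perfectly valid; that work points out an obstacle to estimating the validity of even a DNF. Recent work on learning with erasures [16] concerns halfspaces.

The obvious approach for bounded-depth queries is to learn the short constraints and ignore the long ones. If there are no short constraints, this is justified by Braverman's theorem [6]. In general it requires that locally indistinguishable affine sources fool $AC_0$. That question was raised by Bogdanov et al. [2] and, to our knowledge, is open.

We avoid the question. Our algorithm never writes down a long constraint. It recovers the values of those short parities of hidden variables that correlate with certain tests on the visible variables, using the pairwise-independent self-correction from Rackoff's proof of the Goldreich–Levin theorem [8]. We then show that these values suffice for a version of Håstad's switching lemma [9]. Our counting follows Razborov's encoding argument [19] in the weighted form given by Thapen [20]. The idea of bounding the failure of switching by a sum of simple tests appears in the derandomized switching lemmas of Trevisan and Xue [21] and Kelley [13].

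The new difficulty is that the set of known constraints depends on which variables are hidden, so Razborov's decoder cannot use it. We overcome this by extracting, from any long path in a decision tree, a family of terms that can be satisfied independently and decoded with no knowledge of the constraints (Lemma 10).

## 2 Preliminaries

### 2.1 PAC-Semantics

We identify assignments with vectors in $\mathbb F_2^n$, and write $\chi_\beta(x)=(-1)^{\sum_{j\in\beta}x_j}$ for $\beta\subseteq[n]$. Logarithms are base two, and $\Delta$ denotes statistical distance. The following notion of validity is Valiant's [22].

**Definition 1 (Validity, affine distribution)** *The* validity *of a formula $\varphi$ under a distribution $D$ is $\Pr_{x\sim D}[\varphi(x)=1]$. We call $D$* affine *if it is uniform over a nonempty affine subspace of $\mathbb F_2^n$.*

### 2.2 Model of partial information

For $E\subseteq[n]$, let $x_{-E}\in\{0,1,*\}^n$ be the *partial example* obtained from $x$ by hiding the entries in $E$. If $\sigma$ assigns values to some hidden variables of a partial example $\rho$, then $\rho\sigma$ is the result of filling them in. A *$p$-random subset* of $W$ contains each element of $W$ independently with probability $p$.

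**Definition 2 (Independent masking [7])** *Let $\mu=1-\eta$. Then $M_\mu(D)$ is the distribution of $x_{-E}$, where $x\sim D$ and $E$ is an independent $\eta$-random subset of $[n]$. We call $\eta$ the* hiding rate.

**Definition 3 (PAC-automatizability [11])** *An algorithm* PAC-automatizes *a proof system if, given $\varphi$, $N$, $\epsilon$, $\gamma$, $\delta$ and examples from $M_\mu(D)$, it distinguishes the following cases with probability $1-\delta$:*

- *The validity of $\varphi$ is at least $\epsilon+\gamma$.*
- *There is a refutation of $\varphi$ of size at most $N$, using additional premises whose conjunction simplifies to true on an example from $M_\mu(D)$ with probability at least $1-\epsilon+\gamma$.*

We assume that $N$ also bounds the size of $\varphi$, and we allow $\eta$ to depend on $N$.

### 2.3 Bounded-depth formulas and Frege systems

Our formulas use $\neg$ and unbounded fan-in $\wedge$ and $\vee$. Negations do not count toward depth. Size counts variables as well as connectives.

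Up to negating the output, a depth-$d$ formula of size $S$ can be written as a *layered* circuit with at most $S$ gates per layer. Layer 0 consists of the variables. Each gate in layer $\ell\ge1$ is an OR of possibly negated gates from layer $\ell-1$, and layer $d$ consists of the output gate.

We use the bounded-depth Frege sequent systems of [4, 11]. Substituting formulas of depth $b$ and size $P$ for the variables of a refutation gives a refutation of the substituted formula. The depth grows by at most $b$, and the size by at most a factor of $P$. We also use the standard fact that the parity of $m^{b-1}$ variables has a depth-$b$ formula of size $2^{O(bm)}$.

By the *factoring assumption* we mean that for some $\varepsilon>0$, no randomized algorithm factors $m$-bit Blum integers in time $2^{m^\varepsilon}$.

**Theorem 4 (Bonet et al. [4], building on [1, 5])** *Under the factoring assumption, for every $c$ there is a $d_1$ for which the following problem has no randomized algorithm running in time $2^{O(\log^cN)}$: given $N$ and a depth-$d_1$ formula of size at most $N$, distinguish the case that it is satisfiable from the case that it has a depth-$d_1$ Frege refutation of size at most $N$.*

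Bonet et al. state their conclusion for polynomial time. What they construct, for every $\varepsilon'>0$, is a constant-depth refutation of size $2^{O(m^{\varepsilon'})}$ of the $m$-bit Diffie–Hellman formulas. The form above follows by taking $\varepsilon'<\varepsilon/c$, as in [11, Theorem 13].

### 2.4 Decision trees over affine spaces

A *$w$-DNF* is an ordered list of terms, each a conjunction of at most $w$ literals on distinct variables. A set of variables is *independent on* an affine space $B$ if it takes every combination of values on $B$.

**Definition 5 (Canonical tree)** *Let $F$ be a DNF and $A$ a nonempty affine space. The* canonical tree *for $(F,A)$ maintains the space $B\subseteq A$ of points consistent with the answers so far. If no point of $B$ satisfies $F$, it outputs 0. Otherwise, let $T$ be the first term satisfied by some point of $B$. If all points of $B$ satisfy $T$, it outputs 1. If not, it performs a* round*: it queries the lexicographically first maximal set of variables of $T$ that is independent on $B$, and then repeats.*

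This tree computes $F$ on $A$. After a round, every variable of that round's term is constant on $B$. The variables queried along any path are independent on $A$.

Suppose each input to a gate of a layered circuit is given by a decision tree of depth at most $w$. Listing in a fixed order the paths on which an input makes the gate true gives a $w$-DNF. We call it the DNF *assembled* from these trees.

## 3 The masking threshold

We proceed in three stages. First we show that at a low hiding rate, a masked example determines the value of a bounded-depth query for an observer who knows $D$. We then identify a small amount of knowledge about $D$ that suffices, and finally show how to obtain it from examples. We close with the lower bounds.

### 3.1 When the distribution is known

For an affine $D$ and a partial example $\rho$, let $A_\rho$ be the set of points in the support of $D$ that are consistent with $\rho$. Razborov's proof of the switching lemma adapts to these spaces. We will twice use the estimate

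$$\sum_{u\ge s}\Big(\frac{8wp}{1-p}\Big)^u\le(12pw)^s\qquad\text{for }s\ge1\text{ and }p\le\frac1{32w}.\tag{1}$$

**Lemma 6** *Let $D$ be affine, let $F$ be a $w$-DNF over variables in $W$, and let $p\le1/(32w)$. Let $\rho=x_{-E}$, where $x\sim D$ and $E$ is a $p$-random subset of $W$. Then the canonical tree for $(F,A_\rho)$ has depth at least $s$ with probability at most $(12pw)^s$.*

**Proof:** A partial example $\rho$ with hidden set $E$ has probability $\Pr[E]\cdot|A_\rho|/|\mathrm{supp}\,D|$. Suppose its tree has a root-to-leaf path with $u\ge s$ queries, and fix one such path. Let $T_1,\dots,T_r$ be the terms of its rounds. Let $\pi_i$ be the answers in round $i$, and let $\sigma_i$ be the values that $T_i$ requires of the same variables. Put $\rho'=\rho\sigma_1\cdots\sigma_r$. The $u$ queried variables are independent on $A_\rho$, so $|A_{\rho'}|=2^{-u}|A_\rho|$ and

$$\Pr[\rho]=\Big(\frac{2p}{1-p}\Big)^u\Pr[\rho'].$$

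Let $\rho_i=\rho\pi_1\cdots\pi_{i-1}\sigma_i\cdots\sigma_r$, so that $\rho_1=\rho'$. The space $A_{\rho_i}$ is nonempty by independence, and it lies in the space $B$ at the start of round $i$. Hence none of its points satisfies a term before $T_i$. All of its points satisfy $T_i$, because some point of $B$ does, and on $B$ the queried variables determine the other variables of $T_i$. Thus $\rho_i$ determines $T_i$.

We can therefore recover $\rho$ from $\rho'$ if we are told, for each query, its position in its term, its answer, and whether it ends a round. There are at most $(4w)^u$ possibilities for this advice. Summing over $\rho'$ and $u$ and applying (1) completes the proof. ■

**Theorem 7** *Let $\varphi$ have depth $d\ge2$ and size $S$, let $0<\gamma<1$, and put $s=\lceil\log(2dS/\gamma)\rceil$. If $\eta\le\gamma/(32^ds^{d-1})$, then any two affine distributions $D_0$ and $D_1$ satisfy*

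$$\Big|\Pr_{D_0}[\varphi]-\Pr_{D_1}[\varphi]\Big|\le\gamma+2\Delta\big(M_\mu(D_0),M_\mu(D_1)\big).$$

**Proof:** We first show that for any affine $D$, the query is constant on $A_\rho$ with probability at least $1-\gamma$ over $\rho\sim M_\mu(D)$.

Generate the hidden set in stages $[n]=E_0\supseteq E_1\supseteq\dots\supseteq E_d$. The first stage has rate $1/32$, the next $d-2$ have rate $1/(32s)$, and the last has rate at most $\gamma/(32s)$. Given $x_{-E_{\ell-1}}$, the distribution of $x$ is again affine. We may therefore apply Lemma 6 to each gate in layer $\ell$, using the DNF assembled from the trees of the previous layer. Except with probability $dS(3/8)^s\le\gamma/2$, all trees below layer $d$ have depth less than $s$. The tree for the output then has depth zero except with probability $12\gamma/32$.

Now let $D$ be uniform over the affine hull of the supports of $D_0$ and $D_1$. Call $E$ *neutral* if $D_0$ and $D_1$ have the same marginal outside $E$. Distinct affine distributions are at distance at least $1/2$, so $E$ fails to be neutral with probability at most $2\Delta(M_\mu(D_0),M_\mu(D_1))$.

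If $E$ is neutral, then $D$ also has this marginal. The two validities then differ by at most the probability, over $x\sim D$, that $\varphi$ is not constant on $A_{x_{-E}}$. Averaging over $E$ gives the result. ■

For fixed $d$, a depth-$d$ formula of size $S$ can compute a parity of $k=\Theta(\log^{d-1}S)$ variables. The uniform distributions on even and odd strings have masked versions at distance $(1-\eta)^k$. So the parity encoding hides a bit, up to any small constant distance, once $\eta$ is a large enough multiple of $(\log S)^{-(d-1)}$. By Theorem 7, no affine encoding with a decoder of this size and depth does so when $\eta$ is a small enough multiple.

### 3.2 When only some constraints are known

An algorithm does not know $A_\rho$. It will work with a space $x+L$, where $L$ consists of the changes to hidden variables that it has not ruled out. The decoder in Lemma 6 cannot use $L$, since $L$ depends on the hidden set that the decoder is trying to recover. We therefore use a decoder that looks only at the visible entries.

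**Definition 8 (Traceable set)** *Fix a $w$-DNF $F$, and start from a partial example $\rho$ with no variables marked. A* step *finds the first term of $F$ whose literals are all visible and true, marks a nonempty set of its unmarked variables, and gives the newly marked variables arbitrary Boolean values. A set $U$ is* traceable *for $F$ in $\rho$ if some sequence of steps marks exactly $U$.*

Traceable sets are rare, for every fixed assignment.

**Lemma 9** *Fix $x$ and a $w$-DNF $F$ over variables in $W$, and let $E$ be a $p$-random subset of $W$. The expected number of sets $U\subseteq E$ of size $u$ that are traceable in $x_{-(E\setminus U)}$ is at most $(4wp/(1-p))^u$.*

**Proof:** A sequence of steps is specified by giving, for each marked variable, its position in its term, its new value, and whether it ends a step. So any partial example has at most $(4w)^u$ traceable sets of size $u$. Now write $E=E'\cup U$ with $E'\cap U=\emptyset$, use $\Pr[E]=(p/(1-p))^u\Pr[E']$, and sum over $E'$. ■

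Fix an integer $s\ge1$, and suppose the points of $A$ agree outside $E$. We say that the canonical tree for $(F,A)$ *overflows* on $y\in A$ if, on input $y$, it performs at least $s$ rounds, or performs a round whose term has at least $s$ variables in $E$. The next lemma is the heart of the argument.

**Lemma 10** *Let $F$ be a $w$-DNF, and let $L$ be any linear space of vectors supported on $E$. If the canonical tree for $(F,y+L)$ overflows on $y$, then there are $z\in y+L$ and $U\subseteq E$, with $s\le|U|<s+w$, such that $U$ is traceable for $F$ in $z_{-(E\setminus U)}$.*

**Proof:** Let $T_1,\dots,T_r$ be the terms of the rounds on input $y$. Regard each variable as a linear functional on $L$; variables outside $E$ give the zero functional. Let $V_i\subseteq L^*$ be the span of the variables of $T_i$, and put $Q_i=V_1+\dots+V_i$, with $Q_0=0$. We also regard elements of $L$ as functionals on $L^*$.

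The space at the start of round $i$ consists of the points $y+e$ where $e\in L$ vanishes on $Q_{i-1}$. Some such point satisfies $T_i$, and none satisfies an earlier term of $F$. Moreover $V_i\not\subseteq Q_{i-1}$, so $T_i$ has a variable in $E$ that does not occur in $T_1,\dots,T_{i-1}$.

For $I\subseteq[r]$, put $V_I=\sum_{i\in I}V_i$, and let $U_I$ be the set of variables in $E$ that occur in some $T_i$ with $i\in I$. Call $I$ *decoupled* if for each $i\in I$ there is an $e_i\in L$ such that

1. $y+e_i$ satisfies $T_i$, and
2. $e_i$ vanishes on $Q_{i-1}$, and on $V_j$ for every $j\in I$ with $j>i$.

*Finding a decoupled set with $s\le|U_I|<s+w$.* Every singleton is decoupled, so we are done if some $T_i$ has at least $s$ variables in $E$. Otherwise $r\ge s$. Start with $I=\emptyset$, scan $i=r,r-1,\dots,1$, and add $i$ to $I$ whenever $V_I\cap Q_i\subseteq Q_{i-1}$.

To see that $I$ stays decoupled, suppose $i$ is about to be added. Choose $e\in L$ that vanishes on $Q_{i-1}$ and for which $y+e$ satisfies $T_i$. Since $Q_{i-1}\subseteq Q_i$,

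$$Q_i\cap(Q_{i-1}+V_I)=Q_{i-1}+(Q_i\cap V_I)=Q_{i-1}.$$

Thus $e$ on $Q_i$ and the zero functional on $Q_{i-1}+V_I$ agree where both are defined. They have a common extension to $L^*$, and this is the required $e_i$.

If the scan runs to the end, then for every $i\in[r]$ the space $V_I$ contains a vector of $Q_i\setminus Q_{i-1}$. For a rejected $i$, this is why it was rejected. For an accepted $i$, it holds because $V_i\subseteq V_I$. These $r$ vectors are linearly independent, so $|U_I|\ge\dim V_I\ge r\ge s$. We may therefore stop the scan at the first moment when $|U_I|\ge s$, and at that moment $|U_I|<s+w$.

*Tracing it.* Put $U=U_I$ and $z=y+\sum_{j\in I}e_j$. For $i\in I$, let

$$z_i=y+\sum_{j\in I,\ j\ge i}e_j.$$

We perform one step for each $i\in I$ in increasing order, maintaining that the step for $i$ starts from $(z_i)_{-(E\setminus U)}$. This holds for the first step.

The vector $z_i-y$ vanishes on $Q_{i-1}$, so $z_i$ satisfies no term before $T_i$. Each $e_j$ with $j>i$ vanishes on $V_i\subseteq Q_{j-1}$, so $z_i$ agrees with $y+e_i$ on the variables of $T_i$, and satisfies $T_i$. All of these variables are visible. Hence the step finds $T_i$.

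Mark the unmarked variables of $T_i$ that lie in $E$; there is at least one. Every other visible variable either lies outside $E$ or occurs in some $T_j$ with $j\in I\setminus\{i\}$. In both cases $e_i$ is zero there. So we can add $e_i$ to the visible entries by changing only the newly marked variables, which maintains the invariant. At the end, exactly $U$ is marked. ■

The point $z$ need not lie in the support of $D$, so we cannot apply Lemma 9 to it directly. However, whether $U$ is traceable depends on only the few hidden variables in $U$. It is enough to know those parities of them that correlate with this test.

In our application the DNF itself depends on the example, so consider a family $(F_x)_{x\in\mathrm{supp}\,D}$ of $w$-DNFs over variables in $W$. Given $E\subseteq W$, a set $U\subseteq E$ with $|U|<s+w$, an assignment $\sigma\in\{0,1\}^U$, and $\beta\subseteq U$, define

$$h_{U,\sigma}(x)=\mathbf 1\big[U\text{ is traceable for }F_x\text{ in }x_{-E}\,\sigma\big],\qquad \mathrm{cor}(U,\sigma,\beta)=\mathbb E_{x\sim D}\big[h_{U,\sigma}(x)\chi_\beta(x)\big].\tag{2}$$

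We say that $\beta$ is *$\theta$-detected* if $|\mathrm{cor}(U,\sigma,\beta)|\ge\theta$ for some such $U$ and $\sigma$.

**Lemma 11** *Let $p\le1/(32w)$. For each $E\subseteq W$, let $L_E$ be any linear space of vectors supported on $E$ such that $\chi_\beta(e)=1$ for all $e\in L_E$ and all $\theta$-detected $\beta$. Let $x\sim D$, and let $E$ be an independent $p$-random subset of $W$. Then the canonical tree for $(F_x,x+L_E)$ overflows on $x$ with probability at most*

$$(12pw)^s+2\theta(4n+4)^{s+w}.$$

**Proof:** Fix $E$. For $U\subseteq E$ of size $u$ and $a\in\mathbb F_2^U$, put $P_U(a)=\mathbb E_x[h_{U,x_U+a}(x)]$. By Lemma 10, the probability of overflow is at most the sum of $P_U(a)$ over all $U$ with $s\le u<s+w$ and all $a$ in the projection of $L_E$ to $U$.

Expanding the indicator of $x_U=\sigma+a$ in characters gives

$$P_U(a)=2^{-u}\sum_{\sigma}\sum_{\beta\subseteq U}\chi_\beta(\sigma+a)\,\mathrm{cor}(U,\sigma,\beta).$$

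When $a$ is in the projection of $L_E$, the detected $\beta$ contribute equally to $P_U(a)$ and $P_U(0)$. Hence $P_U(a)\le P_U(0)+2^{u+1}\theta$, and the total contribution of $U$ is at most $2^uP_U(0)+2\cdot4^u\theta$.

There are at most $(n+1)^{s+w}$ sets $U$, which accounts for the second term of the bound. Finally, $P_U(0)$ is the probability that $U$ is traceable for $F_x$ in $x_{-(E\setminus U)}$. Averaging over $E$, applying Lemma 9 for each fixed $x$, and using (1) gives the first term. ■

### 3.3 The algorithm

We can now prove the main result.

**Theorem 12** *Let $\varphi$ have depth $d\ge2$ and size $S$, let $0<\gamma,\delta<1$, and put $s=\lceil\log(100dS/(\gamma\delta))\rceil$. Suppose that $D$ is affine and $\eta\le(20s)^{-2d}$. There is an algorithm that, given $\varphi$, $\gamma$, $\delta$ and $30s^3$ examples from $M_\mu(D)$, runs in time $2^{O(s^3)}$ and estimates the validity of $\varphi$ to within $\gamma$ with probability at least $1-\delta$. The implied constant is absolute.*

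**Proof:** Marginals of affine distributions are affine, so we may discard the variables not in $\varphi$ and assume $n\le S$. Put $\varphi$ in layered form, and set

$$t=30s^3,\qquad Z=2^{3s^3},\qquad\alpha=Z^{-4}.$$

There are at most $dS(4n+4)^{2s^2}\le Z$ tuples $(g,U,\sigma,\beta)$ in which $g$ is a gate above layer 0, $|U|\le2s^2$, $\sigma\in\{0,1\}^U$ and $\beta\subseteq U$. Let $x^1,\dots,x^t$ be the complete assignments underlying the examples, and let $H$ be the set of variables hidden in at least one example.

We first define a family of ideal trees in terms of $D$, and then show that the algorithm can compute them.

*Random choices.* Put $w_0=1$, $w_1=s$, and $w_\ell=s^2$ for $\ell\ge2$. Let $R_0=[n]$, let $R_\ell$ be a $1/(64w_{\ell-1})$-random subset of $R_{\ell-1}$, and put $E_\ell=R_\ell\cup H$. Write $a_\ell$ for the probability that a given variable lies in $R_\ell$. Since $400^d\ge30\cdot64^d$,

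$$\Pr[j\in H]\le t\eta\le64^{-d}s^{-(2d-3)}=a_d.$$

The variables are treated independently and the sets are nested. So, conditioned on $E_0,\dots,E_{\ell-1}$, the set $E_\ell$ is a $p_\ell$-random subset of $E_{\ell-1}$, where

$$p_\ell\le\frac{a_\ell+a_d}{a_{\ell-1}}\le\frac1{32w_{\ell-1}}.$$

Also choose independent thresholds $\theta_1,\dots,\theta_d$ uniformly from $\{Z^{-2}+i\alpha:1\le i\le Z^2\}$. Note that $\theta_\ell\le2Z^{-2}$.

*The ideal trees.* For each gate $g$ in layer $\ell$ and each $x\in\mathrm{supp}\,D$, we define a tree $\mathcal T_{g,x}$ of depth at most $w_\ell$ that queries only variables in $E_\ell$. In layer 0, the tree queries the variable $g$. For $\ell\ge1$:

- Let $F_{g,x}$ be the $w_{\ell-1}$-DNF assembled from the trees $\mathcal T_{g',x}$ of the inputs $g'$ to $g$.
- Apply (2) to each family $(F_{g,x})_x$ in this layer, with $E=E_\ell$ and $w=w_{\ell-1}$. Let $K_\ell$ be the set of all $\beta$ that are $\theta_\ell$-detected for some gate.
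- Let $L_\ell$ be the space of vectors $e$ supported on $E_\ell$ with $\chi_\beta(e)=1$ for all $\beta\in K_\ell$.
- Let $\mathcal T_{g,x}$ be the canonical tree for $(F_{g,x},x+L_\ell)$, modified to output 0 instead of starting a round that would make it overflow.

The modified tree performs fewer than $s$ rounds, each with at most $\min(s,w_{\ell-1})$ queries. Its depth is therefore at most $w_\ell$. This whole family is determined by $D$, the sets $E_\ell$ and the thresholds, and so is independent of the values $x^1,\dots,x^t$.

If no gate's canonical tree overflows on $x$, then by induction $\mathcal T_{g,x}(x)=g(x)$ for every $g$. For a gate in layer $\ell$, apply Lemma 11 conditioned on the thresholds and on $E_0,\dots,E_{\ell-1}$. The gate overflows on a fresh $x\sim D$ with probability at most $(3/8)^s+4/Z\le2\cdot2^{-s}$. The sum over all gates is at most $\gamma\delta/50$. By Markov's inequality, except with probability $\delta/25$ over the sets and thresholds, the output gate $o$ satisfies

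$$\Pr_{x\sim D}\big[\mathcal T_{o,x}(x)\ne o(x)\big]\le\gamma/2.\tag{3}$$

For $|U|\le s^2$, let $f_U(x)$ indicate that $\mathcal T_{o,x}$, run on $x$, queries exactly the set $U$ and outputs 1. By (3), $\sum_U\mathbb E_D[f_U]$ is within $\gamma/2$ of the validity of $o$.

*Three good events.* Each of the following fails with probability at most $2^{-s}$, the third conditioned on the first.

(a) *Every variable is hidden in fewer than $s$ examples.* The failure probability is at most $n(t\eta)^s\le2^s64^{-s}$. Let $J_U$ be the set of indices of the examples in which all of $U$ is visible. Under (a), $|J_U|\ge t-2s^3$ whenever $|U|\le2s^2$.

(b) *In every layer $\ell$, no correlation has absolute value within $\alpha$ of $\theta_\ell$.* The correlations in layer $\ell$ do not depend on $\theta_\ell$, and each excludes at most three of its $Z^2$ values. The failure probability is at most $3/Z$.

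(c) *All of the following averages are accurate to within $\alpha$.* Given $U$ and $i\in[t]$, let $v$ range over the sums $\sum_{j\in P}x^j$, one for each subset $P\subseteq J_U\setminus\{i\}$ of even size. We consider the average of $f(x^i+v)$ as an estimate of $\mathbb E_D[f]$, where $f$ is either $f_U$ or one of the functions $h_{U,\sigma}\chi_\beta$ for some gate.

To bound the failure probability of (c), condition on everything except the values $x^1,\dots,x^t$. Each point $x^i+v$ has distribution $D$, even given all the $x^j$ with $j\ne i$. The difference between two of these points is a sum of a positive even number of those $x^j$, so it is uniform over the linear space parallel to $\mathrm{supp}\,D$. The points are thus pairwise independent samples from $D$, and there are at least $2^{t-2s^3-2}$ of them. There are at most $2tZ$ averages in all. By Chebyshev's inequality, the failure probability is at most

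$$2tZ\cdot\alpha^{-2}\cdot2^{-(t-2s^3-2)}=8t\,2^{-s^3}\le2^{-s},$$

where we used $s\ge8$.

Therefore (3), (a), (b) and (c) all hold except with probability $\delta/25+3\cdot2^{-s}\le\delta$. Assume from now on that they do.

*Computing the trees.* Call the sum of an odd-size subset of $x^1,\dots,x^t$ a *hull point*. Hull points lie in the support of $D$ and include all the points $x^i+v$ above. The algorithm names each hull point by its subset, and knows its entries outside $H$. We show by induction on the layer that it can compute $\mathcal T_{g,z}$ for every hull point $z$. Layer 0 is immediate.

In layer $\ell\ge1$, the algorithm assembles each $F_{g,z}$ from the previous trees. Since $H\subseteq E_\ell$, it knows $z_{-E_\ell}$, and so it can evaluate $h_{U,\sigma}(z)$. For every tuple $(g,U,\sigma,\beta)$ in this layer and every $i\in[t]$, it computes

$$\zeta_i=\operatorname{avg}_v\ h_{U,\sigma}(x^i+v)\,\chi_\beta(v).$$

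This is possible because $v$ is a sum of examples in which $U$ is visible. By (c),

$$\big|\chi_\beta(x^i)\,\zeta_i-\mathrm{cor}(U,\sigma,\beta)\big|\le\alpha\qquad\text{for every }i.\tag{4}$$

For $i\in J_U$ the value $\chi_\beta(x^i)$ is visible, so (4) gives the correlation to within $\alpha$. By (b), this determines $K_\ell$ exactly.

If the correlation has absolute value at least $\theta_\ell>\alpha$, then its sign is also known. Now (4) determines $\chi_\beta(x^i)$ for *every* $i$, including those examples in which part of $\beta$ is hidden: it is the sign of $\zeta_i\cdot\mathrm{cor}(U,\sigma,\beta)$. By linearity, the algorithm knows $\chi_\beta(z)$ for all $\beta\in K_\ell$ and all hull points $z$. It therefore has an explicit linear system for

$$z+L_\ell=\{y:\ y_{-E_\ell}=z_{-E_\ell}\text{ and }\chi_\beta(y)=\chi_\beta(z)\text{ for all }\beta\in K_\ell\},$$

and it constructs $\mathcal T_{g,z}$ by Gaussian elimination.

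*The estimate.* For each $U$ of size at most $s^2$, choose any $i\in J_U$. At each point $z=x^i+v$, the algorithm knows $\mathcal T_{o,z}$ and $z_U$, and these determine $f_U(z)$. By (c), it obtains $\mathbb E_D[f_U]$ to within $\alpha$. The sum of these estimates is within $Z\alpha+\gamma/2\le\gamma$ of the validity of $o$. The algorithm outputs this sum, or one minus it if $\varphi$ is the negation of $o$.

*Running time.* There are $2^{t-1}$ hull points and at most $Z$ tuples. Each DNF has at most $2S\cdot2^{s^2}$ terms. Traceability is decided by trying at most $(4s^2)^{2s^2}$ sequences of steps. The total time is $2^{O(s^3)}$. ■

**Corollary 13** *There is an absolute constant $C$ such that the following holds for every $d\ge2$, with $\lambda=\log(dN/(\gamma\delta))$. On depth-$d$ queries, every sound proof system is PAC-automatizable over affine distributions in time $2^{O(\lambda^3)}$, at any hiding rate $\eta\le(C\lambda)^{-2d}$. In particular, this holds for depth-$d$ Frege.*

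**Proof:** In the second case of Definition 3, the premises hold with probability at least $1-\epsilon+\gamma$. By soundness, $\varphi$ then has validity at most $\epsilon-\gamma$. Apply Theorem 12 with accuracy $\gamma/2$ and compare the estimate with $\epsilon$. ■

### 3.4 Lower bounds

We now show that the exponent of the hiding rate must grow linearly with $d$. The reduction is Juba's [11]; the only change is that we spend all of the spare depth on longer parities.

**Theorem 14** *Under the factoring assumption, for every integer $c\ge1$ there is a $d_0$ such that the following holds for all $d>d_0$. Depth-$d$ Frege is not PAC-automatizable over affine distributions in time $2^{O(\log^cN)}$ at hiding rate $\eta=(\log N)^{-(d-d_0)}$, even for $\epsilon=1/2$, $\gamma=1/3$ and $\delta=1/10$.*

**Proof:** Take $d_1$ from Theorem 4, and put $d_0=d_1+c+2$ and $b=d-d_1$. Let $\varphi_0$, with size bound $N_0$, be an instance of the problem in that theorem, and let $m=\lceil\log N_0\rceil$. Replace each variable by a depth-$b$ formula for the parity of a new block of $k=m^{b-1}$ variables. The resulting formula $\varphi$ has depth at most $d$. Its size, and the size of the substituted refutation if there is one, are bounded by some $N=2^{O(bm)}$. Hence $\eta k=\Omega(m^{c+1})$.

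Run the supposed algorithm on $\varphi$, giving it masked examples from the uniform distribution, which is affine. If $\varphi_0$ has a short refutation, the algorithm reports the second case of Definition 3 with probability at least $9/10$.

Suppose instead that $a$ satisfies $\varphi_0$. Let $D_a$ be uniform over the assignments whose block parities equal $a$. This distribution is affine, and $\varphi$ has validity 1 under it. Given that every block has a hidden entry, a masked example from $D_a$ is distributed exactly like one from the uniform distribution. So over the whole run, the two sources are at distance at most

$$2^{O(m^c)}\cdot N_0\,e^{-\eta k}=o(1).$$

The algorithm therefore reports the first case with probability $9/10-o(1)$. This contradicts Theorem 4. ■

Finally, Theorem 12 needs the affine structure. We use the following consequence of the approximate degree of OR [18], due to Bogdanov et al. [3]. There are two distributions on $\{0,1\}^m$ that agree on every set of $\kappa=\Omega(\sqrt m)$ coordinates, but under which the validities of OR differ by at least $1/2$.

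**Proposition 15** *For all large $m$, there are a depth-three formula of size $O(m^9)$ and two distributions under which its validities differ by at least $1/2$, but whose masked versions at hiding rate $\eta=1/m$ are at distance $2^{-\Omega(\sqrt m)}$.*

**Proof:** Start with the two distributions above, and encode each bit independently as a $q\times q$ matrix, where $q=m^4$. To encode 1, make each row an independent uniformly random unit vector. To encode 0, do the same and then replace a random row by zeros. The AND of the ORs of the rows recovers the bit. Our formula is the OR of the $m$ recovered bits.

Let $Y$ be the likelihood ratio of a masked zero row to a masked random unit vector. Then $Y=q/j$ if the row shows no 1 and has $j\ge1$ hidden entries, and $Y=0$ if it shows a 1. Under the unit vector distribution,

$$\mathbb E[Y]=1-(1-\eta)^q,\qquad\mathbb E[Y^2]\le\mathbb E_{j\sim\mathrm{Bin}(q,\eta)}\Big[\frac{2q}{j+1}\Big]\le\frac2\eta.$$

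The likelihood ratio for a whole matrix is the average $\bar Y$ over its rows. So the masked encodings of 0 and 1 are at distance

$$\tau=\mathbb E\big[\max(0,1-\bar Y)\big]\le(1-\eta)^q+\sqrt{2/(\eta q)}=O(m^{-3/2}).$$

A masked encoding can thus be generated by a procedure that looks at its bit only with probability $\tau$. The two distributions give identical outputs unless more than $\kappa$ bits are looked at, which happens with probability at most $(m\tau)^\kappa\le2^{-\kappa}$. ■

## 4 Discussion and directions for future work

Corollary 13 and Theorem 14 (with $c=3$) place the transition for time $2^{O(\log^3N)}$ between the rates $(\log N)^{-2d-o(1)}$ and $(\log N)^{-d+O(1)}$. Below it, the choice of proof system is irrelevant, as in the complete-information setting of Khardon and Roth.

We have not determined the constant in the exponent. Theorem 7 suggests that the true exponent is $d+O(1)$. The factor of two arises because Lemma 10 bounds the number of rounds and the size of each round separately. This gives trees of depth $s^2$, where Lemma 6 gives depth $s$. A version of Lemma 11 with depth $O(s)$ would close the gap. We also do not know whether polynomial time is achievable.

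The case of constant $\eta$ and a single fixed depth remains open. The lower bound of [11] allows a running time of $2^{\log^{c(d)}N}$ with $c(d)$ growing. Such an algorithm would follow if polylogarithmically indistinguishable affine sources fool $AC_0$, since one could then learn all the short constraints and sample from the space they define. Our algorithm instead makes implicit use of whichever long constraints affect its tests. It would be interesting to know whether bounded-depth queries ever make this necessary.
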